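\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\NN}{\mathbb{N}_0}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dW}{d_{\mathrm W}}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\Cov}{Cov}

\title{On the Critical Dimension for Identifiability of\\ Mat\'ern Mixture Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when the individual components of an additive mixture of Mat\'ern kernels can be recovered from one realization of a Gaussian process on a bounded domain in $\RR^p$. For every choice of smoothness parameters and every component, we compute a critical dimension: the variance and range of the component are identifiable if and only if $p$ is at least this number. For $L\ge2$ components of smoothness $1/2,3/2,\dots,L-1/2$ it equals $16L-20$, about twice what a count of parameters suggests when $L$ is large. We also find the exact dimension needed for identifiability at almost every parameter, which is $8L$ for this mixture when $L\geq3$, and the one needed for the least smooth component when the smoothness parameters are unknown, which is $16L-12$. Finally, we show that the critical dimension $p^*$ of the least smooth component fixes the minimax rate for its range. The rate is $(\log n)^{-2/p^*}$ at $p=p^*$ and $n^{-2(1/p^*-1/p)}$ above it. The main tool is an existence theorem for Gauss--Birkhoff quadrature formulas with prescribed signs.
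\end{abstract}

\section{Introduction}

Gaussian processes (GPs) are standard models for unknown functions in machine learning and spatial statistics, and their behavior is set by the kernel \citep{rw}. The Mat\'ern family is a common choice because it has separate parameters for variance, range and smoothness \citep{stein}. Several kernels are often added together, and the fitted summands are then read as separate sources of variation \citep{duvenaud}. Such a reading is justified only if the data determine the summands.

For a single Mat\'ern kernel on a bounded domain in $\RR^p$, the answer depends on the dimension. Variance and range cannot be separated when $p\le3$ \citep{zhang}. They can when $p\ge5$ \citep{anderes} and when $p=4$ \citep{pillai}; see also \citet{bolin} for Whittle--Mat\'ern fields.

\citet{chen} raised the question for mixtures. Their main theorem treats components whose smoothness parameters are at least one apart. It gives sufficient conditions for two mixtures to be equivalent when $p\le3$ or $p\ge5$, and concludes that no individual parameter is identifiable. The strongest later result that we know is due to \citet{castruccioA}, who builds on \citet{sy} and \citet{kras}. In every dimension, two mixtures are equivalent exactly when the high-frequency expansions of their spectral densities agree up to relative order $p/2$. \citet{castruccioB} adds efficient estimation when the normalized Fisher information has a nonsingular limit.

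These results identify the coefficients of the expansion. They do not say whether the coefficients determine the components. Each coefficient blends the parameters of all components whose smoothness parameters differ by integers, so the question becomes one of uniqueness of positive solutions to a polynomial system. Comparing the numbers of equations and unknowns gives the wrong answer. The system also degenerates at some parameters, so regular likelihood theory does not give uniform rates. Our findings are as follows.

\begin{itemize}
\item Every component of every Mat\'ern mixture has an explicit critical dimension. From that dimension on, its variance and range are identifiable, and below it neither is. No gap condition is imposed and ties are allowed (Theorem~\ref{thm:main}).
\item Identifiability at almost every parameter has its own exact threshold, which can be strictly smaller (Theorem~\ref{thm:ae}).
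\item If one knows only that there are at most $L$ components, the least smooth part of the mixture is identifiable if and only if $p\ge16L-12$ (Theorem~\ref{thm:unknown}).
\item The minimax rate for the range of the least smooth component is determined, up to constants and in every dimension, by its critical dimension (Theorem~\ref{thm:rate}).
\end{itemize}

The proofs borrow from approximation theory. Uniqueness rests on counting sign changes, as in Birkhoff interpolation \citep{as}. A version of this count that ignores the signs of the weights appears in work on shifted powers \citep{gk,gkp}. Sharpness requires quadrature formulas of maximal degree that use derivatives. Formulas of this kind for integration against a positive measure were studied by \citet{dyn}, \citet{jetter} and \citet{bn}, and topological existence proofs for Gaussian formulas appear in \citet{barrow}. We need prescribed numbers of positive and negative weights at each order of derivative, and we prove existence in that form (Lemma~\ref{lem:exist}). Our rate theorem follows the moment comparison strategy of \citet{wy} for finite mixture distributions; see also \citet{hk}. All proofs are in the Appendix.

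\section{Mixture kernels, equivalence and spectral coefficients}

This section fixes notation and recalls the equivalence criterion. All GPs have mean zero and domain $[0,1]^p$, and $\NN=\{0,1,2,\dots\}$.

\begin{definition}
The Mat\'ern kernel with variance $\sigma^2$, (inverse) range $\alpha$ and smoothness $\nu$ is
$$K(x,x')=\frac{\Gamma(\nu+p/2)}{\pi^{p/2}\Gamma(\nu)}\int_{\RR^p}\frac{\sigma^2\alpha^{2\nu}\,e^{\mathrm i\omega\cdot(x-x')}}{(\alpha^2+\|\omega\|^2)^{\nu+p/2}}\dd\omega .$$
A Mat\'ern mixture is $K=\sum_{l=1}^Lw_lK_l$, where $w_l>0$ and $K_l$ has parameters $(\sigma_l^2,\alpha_l,\nu_l)$.
\end{definition}

The mixture depends on $w_l$ and $\sigma_l^2$ only through $v_l=w_l\sigma_l^2$, which we call the variance of component $l$. Except in Theorem~\ref{thm:unknown}, the numbers $0<\nu_1\le\dots\le\nu_L$ are known. The parameter is $\theta=(v_l,\alpha_l)_{l\le L}\in\Theta=(0,\infty)^{2L}$, and $\PP_\theta$ is the law of the GP. We write $\equiv$ for mutual absolute continuity and $\perp$ for orthogonality.

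Components of equal smoothness can be relabeled, or merged if their ranges agree. We therefore treat them together.

\begin{definition}
The layer of smoothness $\nu$ is the measure $H_\nu(\theta)=\sum_{l:\nu_l=\nu}v_l\delta_{\alpha_l}$. A function $g$ of the parameter is identifiable at $\theta$ if $\PP_{\wt\theta}\equiv\PP_\theta$ implies $g(\wt\theta)=g(\theta)$. It is identifiable if this holds at every $\theta\in\Theta$.
\end{definition}

When $\nu_l$ occurs only once, its layer is just the pair $(v_l,\alpha_l)$. A function that is not identifiable has no consistent estimator. Now put
\begin{equation}\label{eq:J}
b_l=\frac{v_l\alpha_l^{2\nu_l}}{\Gamma(\nu_l)},\qquad z_l=-\alpha_l^2,\qquad J_t(\theta)=\sum_{l:\ t-\nu_l\in\NN}b_l\,\frac{z_l^{\,t-\nu_l}}{(t-\nu_l)!}.
\end{equation}
Up to a known factor, $J_t$ is the coefficient of $\|\omega\|^{-2t-p}$ in the expansion of the spectral density. The following is Theorem~1 of \citet{castruccioA} for this model.

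\begin{proposition}[\citealp{castruccioA}]\label{prop:jet}
If $J_t(\theta)=J_t(\wt\theta)$ for all $t\le\nu_1+p/4$, then $\PP_\theta\equiv\PP_{\wt\theta}$. Otherwise $\PP_\theta\perp\PP_{\wt\theta}$.
\end{proposition}

Section~\ref{sec:rate} needs uniform quantitative forms of both halves, so Appendix~\ref{app:jet} includes a proof.

\section{Identifiability: critical dimensions}

In this section we determine which layers are identifiable in dimension $p$. Let $m(\nu)=\#\{l:\nu_l=\nu\}$.

\begin{definition}\label{def:N}
For $\nu\in\{\nu_1,\dots,\nu_L\}$, set $s_0=2m(\nu)-1$ and
\begin{equation}\label{eq:rec}
s_k=\begin{cases}s_{k-1}-1+4m(\nu+k),& s_{k-1}\ge2,\\ 2m(\nu+k),& s_{k-1}=1.\end{cases}
\end{equation}
Let $N(\nu)$ be the first $k$ with $s_k=0$. The critical dimension of component $l$ is
$$p_l^*=4\max\{\nu_i-\nu_1+N(\nu_i):\ \nu_l-\nu_i\in\NN\}.$$
\end{definition}

The number $N(\nu)$ is finite, because $s_k$ drops by one at each step once $\nu+k>\nu_L$.

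\begin{theorem}\label{thm:main}
Let $0<\nu_1\le\dots\le\nu_L$ be arbitrary and let $1\le l\le L$.
\begin{enumerate}
\item[(i)] If $p\ge p_l^*$, then the layer $H_{\nu_l}$ is identifiable.
\item[(ii)] If $p<p_l^*$, then there are $\theta,\wt\theta\in\Theta$ with $\PP_\theta\equiv\PP_{\wt\theta}$ such that $v_i\ne\wt v_j$ and $\alpha_i\ne\wt\alpha_j$ whenever $\nu_i=\nu_j=\nu_l$.
\end{enumerate}
In particular, if $\nu_l$ occurs only once, then each of $w_l\sigma_l^2$ and $\alpha_l$ is identifiable if and only if $p\ge p_l^*$.
\end{theorem}

The recursion is easy to solve for the mixtures in common use.

\begin{corollary}\label{cor:cases}
\begin{enumerate}
\item[(i)] If $L\ge2$ and $\nu_l=\nu_1+l-1$ for all $l$, then $p_l^*=16L-20$ for all $l$.
\item[(ii)] If $\nu_1=\dots=\nu_L$, then $p_l^*=8L-4$.
\item[(iii)] If $|\nu_i-\nu_j|\notin\{0,1\}$ for all $i\neq j$, then $p_l^*=4(\nu_l-\nu_1+1)$.
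\end{enumerate}
\end{corollary}

Case (ii) reflects the classical fact that $2L$ moments determine a positive measure with $L$ atoms. In case (i) the same count of parameters would predict $8L-4$, which is too small for every $L\ge3$. In the setting of \citet{chen}, Theorem~\ref{thm:main} shows that no component variance or range is identifiable precisely when $p<p_1^*$. It also shows that the two equations in their Theorem~2(ii) cannot be sufficient for equivalence in all dimensions $p\geq5$.

One may ask whether the pairs in Theorem~\ref{thm:main}(ii) are exceptional. Let $R(\nu)$ be the least $d\in\NN$ with $2\sum_{k=0}^dm(\nu+k)\le d$, and set
$$p_l^\circ=4\max\{\nu_i-\nu_1+\min(N(\nu_i),R(\nu_i)):\ \nu_l-\nu_i\in\NN\}.$$

\begin{theorem}\label{thm:ae}
If $p\ge p_l^\circ$, then $H_{\nu_l}$ is identifiable at Lebesgue almost every $\theta\in\Theta$. If $p<p_l^\circ$, then it fails to be identifiable at every point of a nonempty open set.
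\end{theorem}

In Corollary~\ref{cor:cases}(i) with $L\ge3$ we have $p_l^\circ=8L$. For $8L\le p<16L-20$, identifiability therefore fails on a set that is nonempty and has measure zero.

Next we drop the assumption that the smoothness parameters are known. A component of smoothness above $\nu_1+p/4$ cannot be detected, so no dimension identifies all layers. There is still a threshold for the least smooth one.

\begin{theorem}\label{thm:unknown}
Consider all Mat\'ern mixtures with at most $L$ components and arbitrary smoothness parameters. The least smoothness $\nu_1$ is identifiable in every dimension. The layer $H_{\nu_1}$ is identifiable if and only if $p\ge16L-12$.
\end{theorem}

Measurement error does not move these thresholds. Suppose that the GP is observed along a dense sequence with independent $N(0,\tau^2)$ errors. Two such models are equivalent if and only if they have the same $\tau^2$ and their noiseless laws are equivalent \citep{tang}. Hence Theorems~\ref{thm:main}--\ref{thm:unknown} also hold with an unknown nugget.

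\section{Estimation: minimax rates}\label{sec:rate}

In this section we ask how accurately an identifiable layer can be estimated. Fix $B>1$ and let
$$\Theta_B=\Big\{\theta\in\Theta:\ v_l\le B\text{ and }B^{-1}\le\alpha_l\le B\text{ for all }l,\ \sum_{l:\nu_l=\nu_1}v_l\ge B^{-1}\Big\}.$$
The smoother components may have arbitrarily small variance, as happens when a fitted mixture is larger than necessary. Let $G_\theta$ be $H_{\nu_1}(\theta)$ normalized to mass one, and let $\dW$ be the $1$-Wasserstein distance. If $\nu_1$ occurs only once, then $\dW(G_\theta,G_{\wt\theta})=|\alpha_1-\wt\alpha_1|$.

\begin{theorem}\label{thm:rate}
Write $p^*=p_1^*$ and, for $n\geq2$,
$$\varepsilon_n=\begin{cases}1,&p<p^*,\\ (\log n)^{-2/p^*},&p=p^*,\\ n^{-2(1/p^*-1/p)},&p>p^*.\end{cases}$$
There are $c,C>0$, depending only on $p$, $B$ and $\nu_1,\dots,\nu_L$, such that the following hold.
\begin{enumerate}
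\item[(i)] For any $n$ distinct sites in $[0,1]^p$ and any estimator $\widehat G$ based on the values of the GP there,
$$\sup_{\theta\in\Theta_B}\EE_\theta\,\dW(\widehat G,G_\theta)\ge c\,\varepsilon_n.$$
\item[(ii)] On the grids $2^{-j}\ZZ^p\cap(0,1]^p$, with $n=2^{jp}$, there are estimators $\widehat\theta_n$ with
$$\sup_{\theta\in\Theta_B}\EE_\theta\,\dW(G_{\widehat\theta_n},G_\theta)\le C\varepsilon_n.$$
Moreover, $H_{\nu_l}(\widehat\theta_n)\to H_{\nu_l}(\theta)$ weakly in probability for all $\theta\in\Theta_B$ and all $l$ with $p\ge p_l^*$.
\end{enumerate}
\end{theorem}

For $L=1$ we have $p^*=4$, and the rates $(\log n)^{-1/2}$ and $n^{-1/2+2/p}$ agree with those of \citet{castruccioA,castruccioB}. Adding components of smoothness $3/2$ and $5/2$ to an exponential kernel changes $p^*$ to $28$. Even when $p>28$, the range of the exponential component can then be estimated uniformly only at rate $n^{-1/14+2/p}$.

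\section{Examples}

In this section we give two examples that can be checked by hand. Components are written as pairs $(b_l,\alpha_l^2)$. Table~\ref{tab} lists further thresholds.

\subsection{Example 1 - Smoothness $1/2$ and $3/2$}

For $a>0$, take the components $(1,2a)$ and $(2a,a)$. By \eqref{eq:J},
$$(J_{1/2},J_{3/2},J_{5/2},J_{7/2})=(1,0,0,-a^3/3).$$
Both ranges and both variances change with $a$. All these mixtures are equivalent for $p\le11$, and they are pairwise orthogonal for $p\ge12$.

\subsection{Example 2 - Smoothness $1/2$, $3/2$ and $5/2$}

Let $a=\sqrt{3/10}$ and $c=1/(6a)$, and compare
$$\theta:\ (1,1),\ (1,2),\ (c,2+a),\qquad\quad\wt\theta:\ (1,3),\ (3,2),\ (c,2-a).$$
The difference $J_{1/2+r}(\theta)-J_{1/2+r}(\wt\theta)$ is the value at $\Phi(z)=(z-2)^r/r!$ of
$$\Phi(1)-\Phi(-1)-2\Phi'(0)+c\,\Phi''(-a)-c\,\Phi''(a).$$
This functional vanishes on even polynomials and on $z$, $z^3$ and $z^5$, and it equals $37/50$ on $z^7$. The two mixtures, each with six parameters, thus share their first seven coefficients. They are equivalent exactly when $p\le27$.

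\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Smoothness parameters & $(p_l^*)_l$ & $(p_l^\circ)_l$\\
\midrule
$1/2,\ 5/2$ & $4,12$ & $4,12$\\
$1/2,\ 3/2$ & $12,12$ & $12,12$\\
$1/2,\ 3/2,\ 3/2$ & $20,20,20$ & $20,20,20$\\
$1/2,\ 3/2,\ 7/2$ & $20,20,20$ & $20,20,20$\\
$1/2,\ 3/2,\ 5/2$ & $28,28,28$ & $24,24,24$\\
$1/2,\ 3/2,\ 5/2,\ 7/2$ & $44,44,44,44$ & $32,32,32,32$\\
\bottomrule
\end{tabular}
\caption{Dimensions needed for identifiability everywhere and almost everywhere.}\label{tab}
\end{table}

\section{Discussion and future work}

We have found the exact dimension at which each component of a Mat\'ern mixture becomes identifiable, and shown that for the least smooth component this number also governs the minimax rate. Every component is identifiable in high enough dimension. For the usual half-integer mixtures, however, the thresholds are large and the rates are slow, which supports the caution urged by \citet{chen}. Corollary~\ref{cor:cases}(iii) locates the cause: the thresholds are inflated only when two smoothness parameters coincide or differ by exactly one.

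Several questions remain. First, for the smoother layers we prove consistency but not a sharp rate. Second, our rates assume known smoothness and no nugget, and the upper bound uses a grid. Third, our estimator matches spectral coefficients, and we do not know whether maximum likelihood attains the same uniform rate.

\appendix

\section{Proof of Proposition \ref{prop:jet}}\label{app:jet}

Throughout the Appendix, $c$ and $C$ are positive constants that may change between occurrences. In this section $0\le v_l\le B$ and $B^{-1}\le\alpha_l\le B$, and constants depend only on $p$, $B$ and the $\nu_l$. For $z\le0$ put
$$\phi_{t,\omega}(z)=\pi^{-p/2}\,\Gamma(t+p/2)\,(\|\omega\|^2-z)^{-t-p/2},\qquad\text{so that}\quad\phi_{t,\omega}'=\phi_{t+1,\omega}.$$
The spectral density is $\rho_\theta(\omega)=\sum_lb_l\phi_{\nu_l,\omega}(z_l)\le C(1+\|\omega\|)^{-2\nu_1-p}$. Let $\cT$ be the set of $t\in\bigcup_l(\nu_l+\NN)$ with $t\le\nu_1+p/4$, and let $t_+>\nu_1+p/4$ be the next element of the union. Then
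\begin{equation}\label{eq:exp}
\Big|\rho_\theta(\omega)-\sum_{t\in\cT}J_t(\theta)\phi_{t,\omega}(0)\Big|\le C\|\omega\|^{-2t_+-p},\qquad\omega\ne0.
\end{equation}
For $\|\omega\|\ge1$ this is Taylor's formula in $z$, and for $\|\omega\|<1$ each term obeys the bound separately. Define
$$I_n(t)=\sum_{k=1}^nk^{-4(t-\nu_1)/p},$$
which diverges as $n\to\infty$ exactly when $t\le\nu_1+p/4$.

We begin with two lemmas. The first obtains the rates of \citet{castruccioA} uniformly in $\theta$, using quadratic variations as in \citet{anderes}. The second is a two-point form of the information bound in \citet[Theorem~2(a)]{castruccioB}.

\begin{lemma}\label{lem:est}
For each $t\in\cT$ there is an estimator $\widehat J_t$, based on the dyadic grid with $n$ points, such that $\EE_\theta(\widehat J_t-J_t(\theta))^2\le C/I_n(t)$.
\end{lemma}

\begin{proof}
Fix an integer $a\ge t_++p/2$ and write $\psi(\omega)=(\sum_{i=1}^p(1-\cos\omega_i))^a=\sum_{\kappa\in\ZZ^p}\psi_\kappa e^{\mathrm i\kappa\cdot\omega}$, a finite sum. Then $0\le\psi(\omega)\le C\min(1,\|\omega\|^{2t_++p})$. Let $f$ be the GP and let $Y_j(x)=\sum_\kappa\psi_\kappa f(x+2^{-j}\kappa)$. For $2^j>4a$, let $V_j$ be the average of $Y_j(x)^2$ over $x\in2^{-j}\ZZ^p\cap[\frac14,\frac34]^p$. By \eqref{eq:exp} and scaling,
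$$\EE V_j=\sum_{t\in\cT}\gamma_tJ_t4^{-jt}+O(4^{-jt_+}),\qquad\gamma_t=\int\psi(\omega)^2\phi_{t,\omega}(0)\dd\omega\in(0,\infty).$$

Let $i\le j$ and $h=2^{-j}$. We have $\Cov(Y_j(x),Y_i(y))=\int e^{\mathrm i\omega\cdot(x-y)}g(\omega)\dd\omega$, where
$$0\le g(\omega)=\psi(h\omega)\psi(2^{-i}\omega)\rho_\theta(\omega)\le Ch^{2\nu_1+p}(1+\|h\omega\|)^{-2\nu_1-p}.$$
The periodization of $g$ over $(2\pi/h)\ZZ^p$ is therefore at most $Ch^{2\nu_1+p}$. By Parseval's identity, $\sum_{x\in h\ZZ^p}|\int e^{\mathrm i\omega\cdot x}g(\omega)\dd\omega|^2\le Ch^{4\nu_1}$. Since $\Cov(V_j,V_i)$ is twice the average of the squared covariances, and $V_j$ averages at least $ch^{-p}$ terms, we get $|\Cov(V_j,V_i)|\le C2^{-j(4\nu_1+p)}$.

Fix $t\in\cT$. Solve the Vandermonde system $\sum_{r=0}^{|\cT|-1}e_r\gamma_{t'}4^{rt'}=\mathbf 1\{t'=t\}$, $t'\in\cT$, and put $D_j=4^{jt}\sum_re_rV_{j-r}$. Then
$$\EE D_j=J_t+O(4^{-j(t_+-t)}),\qquad|\Cov(D_j,D_i)|\le C4^{t(i+j)}2^{-j(4\nu_1+p)}\quad(i\le j).$$
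Let $n=2^{jp}$. If $t<\nu_1+p/4$, take $\widehat J_t=D_j$. Its variance is at most $Cn^{-1+4(t-\nu_1)/p}$, and so is its squared bias, because $4t_+>4\nu_1+p$. If $t=\nu_1+p/4$, the covariance bound reads $C4^{-t(j-i)}$. The average of all available $D_i$ with $i\le j$ then has variance $O(1/j)$ and bias $O(1/j)$. For the finitely many $j$ for which $D_j$ is undefined, take $\widehat J_t=0$.
\end{proof}

\begin{lemma}\label{lem:kl}
Let $\rho,\wt\rho$ be spectral densities bounded above and below by positive multiples of $(1+\|\omega\|)^{-2\nu_1-p}$. Suppose $|\rho-\wt\rho|\le\delta(1+\|\omega\|)^{-2t-p}$ with $t\ge\nu_1$. At any $n$ distinct sites in $[0,1]^p$, the Kullback--Leibler divergence between the two Gaussian laws is at most $C\delta^2I_n(t)$, where $C$ does not depend on $\delta$, $n$ or the sites.
\end{lemma}

\begin{proof}
Let $\Sigma,\wt\Sigma$ be the covariance matrices at $x_1,\dots,x_n$. For $u\in\RR^n$ put $\widehat u(\omega)=\sum_ju_je^{\mathrm i\omega\cdot x_j}$. Sobolev norms on $\RR^p$ and on the torus $\RR^p/2\pi\ZZ^p$ are equivalent for distributions supported in $[0,1]^p$, so
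$$\|u\|_t^2:=\int|\widehat u(\omega)|^2(1+\|\omega\|)^{-2t-p}\dd\omega\asymp\sum_{\kappa\in\ZZ^p}|\widehat u(\kappa)|^2(1+\|\kappa\|)^{-2t-p},$$
and likewise with $\nu_1$ in place of $t$. For $r\in\NN$, the conditions $\widehat u(\kappa)=0$ for $\|\kappa\|<r$ define a subspace of codimension at most $Cr^p$. On it,
$$|u^\top(\wt\Sigma-\Sigma)u|\le\delta\|u\|_t^2\le C\delta(1+r)^{-2(t-\nu_1)}u^\top\Sigma u.$$
By the min--max principle, the eigenvalues of $\Sigma^{-1}\wt\Sigma-\mathrm I$, ordered by decreasing modulus, satisfy $|\lambda_k|\le C\delta k^{-2(t-\nu_1)/p}$. Also $1+\lambda_k\ge c$, since $\wt\rho\ge c\rho$. The divergence equals $\frac12\sum_k(\lambda_k-\log(1+\lambda_k))\le C\sum_k\lambda_k^2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:jet}]
We allow some variances to vanish, assuming only $J_{\nu_1}(\theta)>0$. If $J_t(\theta)\ne J_t(\wt\theta)$ for some $t\in\cT$, then along a subsequence $\widehat J_t$ has different almost sure limits under the two laws, so they are orthogonal. Otherwise $J_{\nu_1}(\wt\theta)>0$ as well, and by \eqref{eq:exp} Lemma~\ref{lem:kl} applies with $t=t_+$. Since $I_n(t_+)$ is bounded, the divergences in both directions are bounded over all finite sets of sites. They are then finite for the full laws, which are therefore equivalent.
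\end{proof}

\section{Proof of Theorem \ref{thm:main}}

We first restate the problem in terms of polynomials. Let $\cP_r$ be the real polynomials of degree at most $r$, with $\cP_{-1}=\{0\}$. A \emph{configuration} is a finite sequence $\xi=(\xi_0,\xi_1,\dots)$ of finitely supported signed measures on $\RR$, extended by zeros. It defines the functional
$$\Lambda_\xi(\Phi)=\sum_k\int\Phi^{(k)}\dd\xi_k.$$
We call $\xi$ \emph{$\nu$-admissible} if each $\xi_k$ has at most $m(\nu+k)$ atoms of each sign. Two parameters $\theta,\wt\theta$ give the $\nu$-admissible configuration
\begin{equation}\label{eq:xi}
\xi_k=\sum_{l:\nu_l=\nu+k}\big(b_l\delta_{z_l}-\wt b_l\delta_{\wt z_l}\big),
\end{equation}
and $\xi_k=0$ if and only if their layers of smoothness $\nu+k$ agree. If their layers of smoothness $\nu-1,\nu-2,\dots$ all agree, then
\begin{equation}\label{eq:link}
J_{\nu+r}(\theta)-J_{\nu+r}(\wt\theta)=\Lambda_\xi(z^r/r!),\qquad r\in\NN.
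\end{equation}

\subsection{Sign changes}

All measures below have compact support and consist of finitely many atoms and a piecewise polynomial density with finitely many pieces. We write $\|\mu\|$ for the total variation. Cut $\RR$ into finitely many points and open intervals so that each interval has no atom and a density that is positive, negative or zero throughout. List the signs of the pieces of nonzero mass from left to right. Let $S(\mu)$ be the number of changes in this list, with $S(0)=0$. Restriction to a finite union of intervals does not increase $S$.

If $\mu(\RR)=0$, let $T\mu(y)=\mu((y,\infty))=-\mu((-\infty,y])$. We identify $T\mu$ with the measure having this density. It is supported in the convex hull of the support of $\mu$, it is nonzero if $\mu$ is, and $\int\Phi\dd\mu=\int\Phi'\dd T\mu$.

\begin{lemma}\label{lem:sign}
\begin{enumerate}
\item[(a)] Adding an atom at $y$ raises $S(\mu)$ by at most $2$, and by at most $1$ if $\mu$ is supported in $(-\infty,y]$ or in $[y,\infty)$. If $S(\mu)=0$, adding at most $m$ atoms of each sign gives at most $2m$ sign changes.
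\item[(b)] If $\mu\ne0$ has mass zero, then $S(T\mu)\le S(\mu)-1$. If $\mu\neq0$ annihilates $\cP_{r-1}$, then $S(\mu)\ge r$.
\item[(c)] Let $\mu$ have mass zero and let $y\le y'$. If $\eta$ agrees with $T\mu$ outside $[y,y']$ and $S(\eta|_{[y,y']})=0$, then $S(\eta)\le S(\mu|_{\RR\setminus[y,y']})+2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is immediate from the definition. Suppose $T\mu$ takes nonzero values of alternating signs at $y_0<\dots<y_s$. Then $\mu$ gives nonzero masses of alternating signs to the $s+2$ intervals $(-\infty,y_0],(y_0,y_1],\dots,(y_s,\infty)$. This proves the first claim in (b), and applying it $r$ times proves the second.

If $y_s<y$, the first $s+1$ of these intervals lie in $(-\infty,y)$. So $T\mu$ has no more sign changes on $(-\infty,y)$ than $\mu$ has. The same holds on $(y',\infty)$, using the last $s+1$ intervals. Joining the two sides through $[y,y']$ adds at most two changes, which proves (c).
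\end{proof}

If $\Lambda_\xi$ annihilates $\cP_{q-1}$, we define
\begin{equation}\label{eq:mu}
\mu_0=\xi_0,\qquad\mu_k=T\mu_{k-1}+\xi_k\quad(1\le k\le q).
\end{equation}
This is legitimate. By induction, $\sum_{j\le k}\int\Phi^{(j)}\dd\xi_j=\int\Phi^{(k)}\dd\mu_k$, so $\mu_k(\RR)=\Lambda_\xi(z^k/k!)$, which is zero for $k<q$. If $\xi_0\ne0$, then every $\mu_k$ is nonzero, since atoms cannot cancel a density.

Part (ii) of the next lemma is essentially Proposition~3.1 of \citet{gkp}.

\begin{lemma}\label{lem:unique}
Let $\xi_0\ne0$.
\begin{enumerate}
\item[(i)] If $\xi$ is $\nu$-admissible, then $\Lambda_\xi$ does not annihilate $\cP_{N(\nu)}$.
\item[(ii)] If $a\geq2$ and $\xi$ has at most $a$ atoms in total, then $\Lambda_\xi$ does not annihilate $\cP_{2a-3}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose $\Lambda_\xi$ annihilates $\cP_r$. Then $\mu_0,\dots,\mu_r$ are nonzero and have mass zero, so $S(\mu_r)\ge1$.

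In (i) take $r=N(\nu)$. We show that $S(\mu_k)\le s_k$, with $s_k$ from Definition~\ref{def:N}. This is clear for $k=0$. If it holds for $k-1$, then $S(T\mu_{k-1})\le s_{k-1}-1$ by Lemma~\ref{lem:sign}(b), and Lemma~\ref{lem:sign}(a) gives the two cases of \eqref{eq:rec}. Hence $S(\mu_r)=0$, a contradiction.

In (ii) take $r=2a-3$. Having mass zero, $\xi_0$ has $a_0\ge2$ atoms, so $S(\mu_0)\le a_0-1\le2a_0-3$. Each application of $T$ removes at least one sign change and each further atom adds at most two. So $S(\mu_r)\le2a-3-r=0$, again a contradiction.
\end{proof}

\subsection{Quadrature formulas with prescribed signs}

The following is a weighted form of a special case of the theorem of \citet{as}. We prove it by the Budan--Fourier argument.

\begin{lemma}\label{lem:birk}
Let $0\le q<Z$ be integers, let $W$ be a polynomial that is positive on a compact interval, and let $\Phi$ be a polynomial with $\Phi^{(q)}\in W\cP_{Z-q-1}$. Suppose that, at points of the interval, $\Phi$ satisfies some \emph{single} conditions $\Phi(y)=0$ and some \emph{double} conditions $\Phi^{(k)}(y)=\Phi^{(k+1)}(y)=0$ of orders $k\le q$. Suppose that no equation $\Phi^{(j)}(y)=0$ occurs in two of the conditions, and that
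$$\#\{\text{single conditions}\}+2\,\#\{\text{double conditions of order}\le d\}>d\qquad\text{for }0\le d<Z.$$
Then $\Phi=0$.
\end{lemma}

\begin{proof}
Suppose $\Phi\ne0$ and write $\Phi^{(q)}=WQ$. Put $f_i=\Phi^{(i)}$ for $i<q$ and $f_i=Q^{(i-q)}$ for $i\ge q$. On a slightly larger open interval, $f_i'$ equals $f_{i+1}$ times a positive function. A single condition says $f_0(y)=0$, and a double condition of order $k$ says $f_k(y)=f_{k+1}(y)=0$. Let $d<Z$ be the last index with $f_d\not\equiv0$. Then $f_d$ is a nonzero constant, so no double condition has order $d-1$ or $d$.

Follow the number of sign changes in $(f_0(y),\dots,f_d(y))$ as $y$ increases. Suppose that at some point $f_i,\dots,f_{i+r-1}$ is a maximal run of vanishing entries. Just to the left, the signs of $f_i,\dots,f_{i+r}$ alternate, and just to the right they agree. This loses $r$ changes. If $i\ge1$, the pair $(f_{i-1},f_i)$ can regain one change, but only if $r$ is odd. The run thus accounts for a loss of $r$ if $i=0$, and of at least $2\lfloor r/2\rfloor$ otherwise.

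The conditions use disjoint equations, so the total loss is at least the number of single conditions plus twice the number of double conditions of order at most $d$. This exceeds $d$, although the number of sign changes stays between $0$ and $d$.
\end{proof}

The next lemma shows that the count in Lemma~\ref{lem:unique}(i) is always attained.

\begin{lemma}\label{lem:exist}
Let $m\ge1$, $q\ge0$ and $n_k^+,n_k^-\ge0$ $(1\le k\le q)$ be integers. Put $n_k=n_k^++n_k^-$, $s_0=2m-1$ and $s_k=s_{k-1}-1+2n_k$. Assume that $s_k\ge1$ for all $k\le q$, and that $n_k^+=0$ whenever $s_{k-1}=1$. Then there is a configuration $(\xi_0,\dots,\xi_q)$ on $[-1,1]$ such that:
\begin{enumerate}
\item[(i)] $\Lambda_\xi$ annihilates $\cP_{q+s_q-1}$;
\item[(ii)] $\xi_0$ has exactly $m$ atoms of each sign, and $\xi_k$ has exactly $n_k^+$ positive and $n_k^-$ negative atoms;
\item[(iii)] $\xi_k$ and $\xi_{k+1}$ have disjoint supports for all $k$.
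\end{enumerate}
One may also give $\xi_1,\dots,\xi_q$ any prescribed numbers of extra positive atoms while keeping (i) and (iii).
\end{lemma}

\begin{proof}
Fix $-1=y_1<\dots<y_{2m}=1$. For a polynomial $W>0$ on $[-1,1]$, let $U_W$ be the space of polynomials $\Phi$ with $\Phi^{(q)}\in W\cP_{s_q-1}$. It contains $\cP_{q-1}$ and has dimension
$$Z=q+s_q=2m-1+2(n_1+\dots+n_q).$$
Call a configuration $(\xi_0,\dots,\xi_q)$ on $[-1,1]$ a \emph{$W$-solution} if
\begin{itemize}
\item $\Lambda_\xi$ annihilates $U_W$;
\item $\xi_0$ is supported in $\{y_1,\dots,y_{2m}\}$, with $\|\xi_0\|=1$ and $\xi_0(\{1\})\ge0$;
\item for $k\ge1$, $\xi_k$ has at most $n_k^+$ positive and at most $n_k^-$ negative atoms.
\end{itemize}
We will find a $W$-solution for some $W$ and then deform $W$ to the constant $1$.

\emph{Step 1: every $W$-solution satisfies (ii) and (iii).} Define $\mu_0,\dots,\mu_q$ by \eqref{eq:mu}. The nonzero measure $W\mu_q$ annihilates $\cP_{s_q-1}$, so $S(\mu_q)\ge s_q$. On the other hand,
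$$S(\mu_0)\le s_0,\qquad S(T\mu_{k-1})\le S(\mu_{k-1})-1,\qquad S(\mu_k)\le S(T\mu_{k-1})+2n_k.$$
All of these must be equalities. Hence $\xi_0$ has $2m$ atoms of alternating signs. By Lemma~\ref{lem:sign}(a), each $\xi_k$ with $k\geq1$ has exactly $n_k$ atoms, all in $(-1,1)$. This gives (ii).

Suppose $\xi_k$ and $\xi_{k+1}$ both have an atom at $y$. Then $y\in(-1,1)$ and $S(\mu_k|_{\RR\setminus\{y\}})\le s_k-2$. For $k=0$ this follows from the alternation, and for $k\ge1$ from the fact that only $n_k-1$ atoms remain. By Lemma~\ref{lem:sign}(c) with $y'=y$, the sum of $T\mu_k$ and an atom at $y$ has at most $s_k$ sign changes. So $S(\mu_{k+1})\le s_k+2(n_{k+1}-1)<s_{k+1}$, a contradiction. This gives (iii).

\emph{Step 2: the weights are bounded.} Let $1\le k\le q$. Put $\mu=\mu_k$ if $k<q$ and $\mu=W\mu_q$ if $k=q$. Then $\mu$ has mass zero and $S(T\mu)\ge s_k-1$. For $k<q$ this is Step~1, and for $k=q$ it holds because $T\mu$ annihilates $\cP_{s_q-2}$.

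Let $y<y'$ be consecutive atoms of $\mu$. If the continuous function $T\mu$ on $(y,y')$ had no zero, Lemma~\ref{lem:sign}(c) would give
$$S(T\mu)\le\big(s_{k-1}-1+2(n_k-2)\big)+2=s_k-2,$$
which is false. So $T\mu$ has a zero in every component of the complement of the atoms, including the unbounded ones. Off the atoms, $|T\mu|$ is thus at most the $L^1$ norm of the density of $\mu$. Each atom of $\mu$ is a jump of $T\mu$, so its weight is at most twice that norm in modulus. Since $\|T\mu_{k-1}\|\le2\|\mu_{k-1}\|$, induction on $k$ bounds every $\|\xi_k\|$ in terms of $n_1,\dots,n_q$ and the ratio $\max W/\min W$ on $[-1,1]$.

\emph{Step 3: every $W$-solution is nondegenerate.} Take as unknowns the weights of $\xi_0$ at $y_2,\dots,y_{2m}$, and the weights and positions of the atoms of $\xi_1,\dots,\xi_q$. Then $\Lambda_\xi|_{U_W}=0$ is a system of $Z$ equations in $Z$ unknowns. Suppose its Jacobian is singular at a $W$-solution. Since the weights are nonzero, some nonzero $\Phi\in U_W$ vanishes at $y_2,\dots,y_{2m}$ and satisfies the double condition of order $k$ at each atom of $\xi_k$, $1\le k\le q$. By (iii), no equation is repeated. The count in Lemma~\ref{lem:birk} equals $d+s_d>d$ for $d\le q$, and it equals $Z>d$ for $q<d<Z$. So $\Phi=0$, a contradiction.

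\emph{Step 4: a solution for some $W$.} We now argue by induction on $q$, the claim being that a $1$-solution exists. For $q=0$, the divided difference at $y_1,\dots,y_{2m}$, normalized, is one. Let $q\ge1$ and let $(\xi_0,\dots,\xi_{q-1})$ be a $1$-solution for $q-1$.

The measure $\mu_{q-1}$ annihilates $\cP_{s_{q-1}-1}$ and has $s_{q-1}$ sign changes. By Lemma~\ref{lem:sign}(b), $g=T\mu_{q-1}$ has exactly $s_{q-1}-1$ sign changes. Also $g>0$ just to the left of $1$, because $\xi_0(\{1\})>0$ and the atoms of $\xi_1,\dots,\xi_{q-1}$ lie in $(-1,1)$. Let $\xi_q$ consist of $n_q^-$ negative atoms in an open interval where $g>0$, and $n_q^+$ positive atoms in an open interval where $g<0$. The second interval exists if $s_{q-1}\ge2$, and otherwise $n_q^+=0$. Then $\mu_q=g+\xi_q$ has exactly $s_q$ sign changes.

We claim that the convex set
$$\Big\{\Big(\int z^rW\dd\mu_q\Big)_{0\le r<s_q}:\ W\text{ a polynomial},\ W>0\text{ on }[-1,1]\Big\}\subset\RR^{s_q}$$
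contains $0$. If not, separation gives a nonzero $Q\in\cP_{s_q-1}$ with $\int QW\dd\mu_q\ge0$ for all such $W$. By the Weierstrass theorem, $Q\mu_q$ is a nonnegative measure. So there are $u_0<\dots<u_{s_q}$ such that the numbers $(-1)^iQ(u_i)$ are all nonnegative or all nonpositive. The divided difference $\sum_iQ(u_i)/\prod_{j\ne i}(u_i-u_j)$ is zero and has no two terms of opposite sign. Hence $Q$ has $s_q+1$ zeros, which is impossible. This proves the claim. Since $\Lambda_\xi(\Phi)=\int\Phi^{(q)}\dd\mu_q$, the configuration $(\xi_0,\dots,\xi_q)$ is a $W$-solution for some $W$.

\emph{Step 5: deformation.} Put $W_\lambda=(1-\lambda)W+\lambda$, and let $E$ be the set of $\lambda\in[0,1]$ for which a $W_\lambda$-solution exists. Then $0\in E$. The space $U_{W_\lambda}$ has a basis that is affine in $\lambda$, consisting of $1,\dots,z^{q-1}$ and the $q$-fold integrals from $0$ of $z^rW_\lambda$, $r<s_q$.

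By Step~3 and the implicit function theorem, a solution persists under small changes of $\lambda$. Its weights keep their signs, its free atoms stay in $(-1,1)$, and it can be rescaled so that $\|\xi_0\|=1$. So $E$ is open in $[0,1]$. By Step~2, any sequence of solutions has a subsequence along which all weights and positions converge, and the three defining conditions pass to the limit. So $E$ is closed. Therefore $1\in E$, which completes the induction. A $1$-solution satisfies (i) by definition, and (ii) and (iii) by Step~1.

Finally, place the extra atoms at distinct unused points of $(-1,1)$, each with weight $\epsilon$. By Step~3 and the implicit function theorem, for small $\epsilon>0$ a small change of the $Z$ unknowns restores (i).
\end{proof}

For $\nu\in\{\nu_1,\dots,\nu_L\}$, apply Lemma~\ref{lem:exist} with $m=m(\nu)$, $q=N(\nu)-1$ and $n_k^-=m(\nu+k)$. If $s_{k-1}\ge2$, take $n_k^+=m(\nu+k)$. If $s_{k-1}=1$, take $n_k^+=0$ and add $m(\nu+k)$ extra positive atoms. The numbers $s_k$ of the lemma are then those of \eqref{eq:rec}, and $s_q=1$ because $s_{q+1}=0$.

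We call the result an \emph{extremal configuration} for $\nu$. Its functional annihilates $\cP_{N(\nu)-1}$, and for $k<N(\nu)$ its measure $\xi_k$ has exactly $m(\nu+k)$ atoms of each sign.

\subsection{Completion of the proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) Let $p\ge p_l^*$ and $\PP_\theta\equiv\PP_{\wt\theta}$. By Proposition~\ref{prop:jet}, $J_t(\theta)=J_t(\wt\theta)$ for $t\le\nu_1+p/4$. Suppose the layers of smoothness $\nu_l$ differ. Let $\nu$ be the least number in $\nu_l-\NN$ at which the layers differ. The configuration \eqref{eq:xi} is $\nu$-admissible and has $\xi_0\ne0$. Since $\nu+N(\nu)\le\nu_1+p/4$, \eqref{eq:link} shows that $\Lambda_\xi$ annihilates $\cP_{N(\nu)}$. This contradicts Lemma~\ref{lem:unique}(i). We note for later use that equal coefficients imply equal layers in this way even if some variances vanish.

(ii) Let $\nu$ be a smoothness parameter attaining the maximum that defines $p_l^*$, and put $N=N(\nu)$. Then $\nu+N>\nu_1+p/4$ and $\nu+N\ge\nu_l+N(\nu_l)>\nu_l$. Translate an extremal configuration for $\nu$ by $-A$, with $A>1$. Its functional still annihilates $\cP_{N-1}$, and its atoms now lie on the negative axis.

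For $k<N$, use the positive atoms of $\xi_k$ to define the pairs $(b_i,z_i)$ of smoothness $\nu+k$ in $\theta$, and the negative atoms to define those in $\wt\theta$, so that \eqref{eq:xi} holds. Give all other components the same parameters in $\theta$ and $\wt\theta$. By \eqref{eq:link}, $J_t(\theta)=J_t(\wt\theta)$ for all $t<\nu+N$. So $\PP_\theta\equiv\PP_{\wt\theta}$.

Let $\nu_i=\nu_j=\nu_l$. Then $z_i=y-A$ and $\wt z_j=y'-A$, where $y$ and $y'$ carry atoms of opposite signs. So $y\neq y'$ and $\alpha_i\ne\wt\alpha_j$. The ratio
$$\frac{v_i}{\wt v_j}=\frac{b_i}{\wt b_j}\Big(\frac{A-y'}{A-y}\Big)^{\nu_l}$$
is strictly monotone in $A$. For all but finitely many $A$, none of these ratios equals one.
\end{proof}

\section{Proof of Corollary \ref{cor:cases}}

\begin{proof}
(i) Start the recursion at $\nu_i$ and let $a=L-i+1$. If $a=1$, then $N(\nu_i)=1$. If $a\ge2$, then $s_0=1$ and $s_k=3k-1$ for $1\le k\le a-1$, after which $s_k$ drops by one at each step. So $N(\nu_i)=(a-1)+(3a-4)=4a-5$. The maximum of $i-1+N(\nu_i)$ is $4L-5$, attained at $i=1$.

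(ii) Here $s_k=2L-1-k$, so $N(\nu_1)=2L-1$.

(iii) Here $m(\nu_i)=1$ and $m(\nu_i+1)=0$, so $N(\nu_i)=1$ for every $i$.
\end{proof}

\section{Proof of Theorem \ref{thm:ae}}

Fix $\nu\in\{\nu_1,\dots,\nu_L\}$ and put $M_d=\sum_{k=0}^dm(\nu+k)$, with $M_{-1}=0$. For $r\in\NN$, let $\vartheta$ collect the pairs $(b_j,z_j)$ of the components with $k_j:=\nu_j-\nu\in\{0,\dots,r\}$. The change of variables $(v_j,\alpha_j)\mapsto(b_j,z_j)$ is a diffeomorphism, so it preserves open sets and null sets. Define a polynomial map $F_r$ into the dual of $\cP_r$ by
$$F_r(\vartheta)(\Phi)=\sum_jb_j\Phi^{(k_j)}(z_j).$$
A polynomial is annihilated by the range of the differential $\mathrm dF_r(\vartheta)$ exactly when it satisfies the double condition of order $k_j$ at $z_j$ for every $j$. We need two facts about $F_r$.

\begin{lemma}\label{lem:gen}
\begin{enumerate}
\item[(i)] If $r<R(\nu)$, and $z_i\ne z_j$ whenever $i\neq j$ and $|k_i-k_j|\le1$, then $\mathrm dF_r(\vartheta)$ is surjective.
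\item[(ii)] If $r=R(\nu)$, then for almost every $\vartheta$, each $\wt\vartheta$ with $F_r(\wt\vartheta)=F_r(\vartheta)$ has the same layer of smoothness $\nu$ as $\vartheta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Apply Lemma~\ref{lem:birk} with $W=1$, $q=r$ and $Z=r+1$. Its counting condition is $2M_d>d$ for $d\le r$, which holds by the definition of $R(\nu)$.

(ii) Put $M=M_r$ and $F=F_r$. Minimality of $r$ gives $2M\le r\le2M_{r-1}$. So $r=2M$, all $k_j<r$, and $\vartheta$ has $2M$ coordinates. The set of $\vartheta$ for which the claim fails is semialgebraic. Suppose it is not null. A semialgebraic set of positive measure has interior, a semialgebraic family of nonempty sets has a semialgebraic selection, and a semialgebraic map on an open set is $C^1$ on a dense open subset \citep{vdd}. So on some open box there is a $C^1$ map $\vartheta\mapsto\wt\vartheta$ with $F(\wt\vartheta)=F(\vartheta)$ and with different layers of smoothness $\nu$. We shrink the box so that the $z_j$ are distinct.

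By (i) applied to $F_{r-1}$, the differential $\mathrm dF(\vartheta)$ has rank $2M$. Its range annihilates a unique monic polynomial $\Phi_z$ of degree $2M$, which depends only on $z=(z_j)$. By the chain rule this range lies in the range of $\mathrm dF(\wt\vartheta)$, and by dimension the two are equal. Hence $\wt z_j$ is a root of the nonzero polynomial $\Phi_z^{(k_j)}$. By continuity, the $\wt z_j$ do not move when the weights $b_i$ vary and $z$ is fixed.

Now differentiate $F(\vartheta)=F(\wt\vartheta)$ in $b_j$. On $\cP_{2M}$, the functional $\Phi\mapsto\Phi^{(k_j)}(z_j)$ is then a linear combination of the functionals $\Phi\mapsto\Phi^{(k_i)}(\wt z_i)$. Suppose $(k_j,z_j)$ is none of the pairs $(k_i,\wt z_i)$. The relation is then a nonzero configuration $\xi$ whose functional annihilates $\cP_{2M}$. Let $h\le k_j$ be the first index with $\xi_h\ne0$. The configuration $(\xi_h,\xi_{h+1},\dots)$ has at most $a=1+M-M_{h-1}$ atoms, with $a\geq2$, and its functional annihilates $\cP_{2M-h}$. But $h\le2M_{h-1}$ by the definition of $R(\nu)$, so $2M-h\ge2a-2$. This contradicts Lemma~\ref{lem:unique}(ii).

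The $M$ distinct pairs $(k_j,z_j)$ are therefore a permutation of the pairs $(k_i,\wt z_i)$. Their functionals are linearly independent, since $\mathrm dF(\vartheta)$ is injective, so the weights match as well. All layers then agree, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ae}]
Let $p\ge p_l^\circ$, and suppose $\PP_\theta\equiv\PP_{\wt\theta}$ with $H_{\nu_l}(\theta)\ne H_{\nu_l}(\wt\theta)$. Let $\nu$ be the least number in $\nu_l-\NN$ at which the layers differ. By Proposition~\ref{prop:jet} and \eqref{eq:link}, $F_r(\vartheta)=F_r(\wt\vartheta)$ for $r=\min(N(\nu),R(\nu))$. Lemma~\ref{lem:unique}(i) excludes $r=N(\nu)$. So $r=R(\nu)$, and $\vartheta$ lies in the null set of Lemma~\ref{lem:gen}(ii). There are finitely many choices of $\nu$, so $\theta$ lies in a null set.

Let $p<p_l^\circ$. Choose $\nu$ attaining the maximum that defines $p_l^\circ$, and put $r=\min(N(\nu),R(\nu))-1$. Then $\nu+r+1>\nu_1+p/4$ and $\nu+r\ge\nu_l$. A translated extremal configuration for $\nu$ gives $\vartheta,\wt\vartheta$ with $F_r(\vartheta)=F_r(\wt\vartheta)$ and with different layers of smoothness $\nu_l$. By Lemma~\ref{lem:exist}(iii) and Lemma~\ref{lem:gen}(i), $F_r$ is a submersion at $\wt\vartheta$. So every $\vartheta'$ near $\vartheta$ has the same image as some $\wt\vartheta'$ near $\wt\vartheta$, and their layers of smoothness $\nu_l$ still differ. Complete both by the same arbitrary values of the remaining parameters. The coefficients $J_t$ then agree for all $t<\nu+r+1$, so the laws are equivalent.
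\end{proof}

\section{Proof of Theorem \ref{thm:unknown}}

\begin{proof}
Write two mixtures over the union of their lists of smoothness parameters, giving variance zero to absent components. The proof in Appendix~\ref{app:jet} covers this case. Let $\nu_1$ be the least smoothness in the union. If only one mixture has a component of smoothness $\nu_1$, then the values of $J_{\nu_1}$ differ and the laws are orthogonal. So the least smoothness is identifiable.

Let $p\ge16L-12$ and let the laws be equivalent. The configuration \eqref{eq:xi} with $\nu=\nu_1$ has at most $2L$ atoms, and its functional annihilates $\cP_{4L-3}$. Lemma~\ref{lem:unique}(ii) gives $\xi_0=0$.

For the converse, let $L\ge2$ and apply Lemma~\ref{lem:exist} with
$$m=1,\qquad q=2,\qquad(n_1^+,n_1^-)=(0,1),\qquad(n_2^+,n_2^-)=(L-1,L-2).$$
Then $s_1=2$ and $s_2=4L-5$. For $L=1$ take $m=1$ and $q=0$. In both cases the configuration has $L$ atoms of each sign, $\xi_0\ne0$, and its functional annihilates $\cP_{4L-4}$. Translate it to the negative axis and fix any $\nu_1>0$. Its positive and negative atoms define two mixtures with $L$ components each and with different layers $H_{\nu_1}$. Their coefficients agree for $t<\nu_1+4L-3$, so they are equivalent when $p<16L-12$.
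\end{proof}

\section{Proof of Theorem \ref{thm:rate}}

Put $N=N(\nu_1)=p^*/4$ and $I_n=I_n(\nu_1+N)=\sum_{k\le n}k^{-p^*/p}$. Then $\varepsilon_n\asymp I_n^{-1/(2N)}$. We start with a quantitative form of Lemma~\ref{lem:unique}(i). When all smoothness parameters are equal, it is the moment comparison inequality of \citet{wy}.

\begin{lemma}\label{lem:stab}
Let $\xi$ be a $\nu_1$-admissible configuration on a fixed compact interval, with $\xi_0(\RR)=0$ and $\|\xi_0\|$ bounded by a fixed constant. Then
$$\|T\xi_0\|^N\le C\delta,\qquad\text{where }\delta=\max_{0\le r\le N}|\Lambda_\xi(z^r/r!)|.$$
\end{lemma}

\begin{proof}
Assume $D=\|T\xi_0\|>0$. The function $T\xi_0$ is a step function with at most $2m(\nu_1)-1$ nonzero steps. So it is constant, with modulus $\eta$, on an interval of length $\ell$ such that $\eta\ell\ge cD$. Since $\eta$ and $\ell$ are bounded,
\begin{equation}\label{eq:eta}
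\eta\ell^k\ge c(\eta\ell)^N\ge cD^N,\qquad1\le k\le N.
\end{equation}

We modify \eqref{eq:mu} so that the mass is zero at each step. Put $\mu_0=\bar\mu_0=\xi_0$ and $\mu_k=T\bar\mu_{k-1}+\xi_k$. Obtain $\bar\mu_k$ from $\mu_k$ by multiplying the heavier of its positive and negative parts by the factor $\lambda_k\in[0,1]$ that makes the mass zero. Stop at the first $k$ with $\lambda_k<1/2$. Before stopping, $\bar\mu_j$ is nonzero, has mass zero and has the same signs as $\mu_j$. The proof of Lemma~\ref{lem:unique}(i) then gives $S(\mu_j)\le s_j$. Since $s_N=0$, we stop at some $k\le N$, and for this $k$ we have $\|\mu_k\|\le3|\mu_k(\RR)|$.

For $j\le k$, induction gives
$$\sum_{i\le j}\int\Phi^{(i)}\dd\xi_i=\int\Phi^{(j)}\dd\mu_j+\sum_{i<j}\int\Phi^{(i)}\dd(\mu_i-\bar\mu_i),\qquad\|\mu_i-\bar\mu_i\|=|\mu_i(\RR)|.$$
Taking $\Phi=z^j/j!$ for $j=1,\dots,k$ in turn yields $|\mu_j(\RR)|\le C\delta$. Hence $\|\mu_k\|\le C\delta$.

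Next we claim that for $1\le j\le k$ there is an interval of length at least $c\ell$ on which the density of $\mu_j$ is a polynomial of degree $j-1$, with leading coefficient at least $c\eta$ in modulus. This holds for $j=1$. Given such an interval for $j<k$, remove the atoms of $\xi_j$ and the zeros of the polynomial, and keep the longest remaining piece. The number of removed points is bounded. On that piece, $\bar\mu_j$ is $\mu_j$ times a constant in $[\frac12,1]$, and integration gives the claim for $j+1$.

By scaling, a monic polynomial of degree $k-1$ has $L^1$ norm at least $ch^k$ on any interval of length $h$. So $\|\mu_k\|\ge c\eta\ell^k$, and \eqref{eq:eta} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
(i) Take an extremal configuration $\xi$ for $\nu_1$, scaled so that the positive and negative parts of $\xi_0$ have mass $1/\Gamma(\nu_1)$. Let $\xi_k^\epsilon$ be $\epsilon^k$ times the image of $\xi_k$ under $z\mapsto-1+\epsilon z$. As in the proof of Theorem~\ref{thm:main}(ii), $\xi^\epsilon$ defines two parameters $\theta,\wt\theta$, where we give all other components $v_l=\alpha_l=1$. For small $\epsilon>0$ both lie in $\Theta_B$. The supports of $G_\theta$ and $G_{\wt\theta}$ are at distance at least $c\epsilon$, so $\dW(G_\theta,G_{\wt\theta})\ge c\epsilon$.

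Since $\phi_{t,\omega}'=\phi_{t+1,\omega}$, we have $\rho_\theta(\omega)-\rho_{\wt\theta}(\omega)=\Lambda_\xi(\Phi)$ with $\Phi(z)=\phi_{\nu_1,\omega}(-1+\epsilon z)$. The functional $\Lambda_\xi$ annihilates $\cP_{N-1}$ and involves only derivatives of order below $N$. Subtracting the Taylor polynomial of $\Phi$ gives
$$|\rho_\theta(\omega)-\rho_{\wt\theta}(\omega)|\le C\max_{[-1,1]}|\Phi^{(N)}|\le C\epsilon^N(1+\|\omega\|)^{-2(\nu_1+N)-p}.$$
On $\Theta_B$ the spectral densities are uniformly comparable to $(1+\|\omega\|)^{-2\nu_1-p}$. By Lemma~\ref{lem:kl}, the divergence between the two laws of the data is at most $C\epsilon^{2N}I_n$. Take $\epsilon=c_0I_n^{-1/(2N)}\le c_0$ with $c_0$ small. Pinsker's inequality bounds the total variation distance by $1/2$, and Le Cam's two-point bound shows that every estimator has risk at least $c\epsilon$ at $\theta$ or at $\wt\theta$.

(ii) With $\widehat J_t$ from Lemma~\ref{lem:est}, let $\widehat\theta_n$ be the first point of a fixed dense sequence in $\Theta_B$ at which
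$$\theta'\longmapsto\max_{t\in\cT}I_n(t)^{1/2}|J_t(\theta')-\widehat J_t|$$
is within $1$ of its infimum over $\Theta_B$. By the triangle inequality and Lemma~\ref{lem:est},
\begin{equation}\label{eq:fit}
\sup_{\theta\in\Theta_B}\EE_\theta|J_t(\widehat\theta_n)-J_t(\theta)|\le CI_n(t)^{-1/2},\qquad t\in\cT.
\end{equation}
The closure of $\Theta_B$ in $\RR^{2L}$ is compact. If $p\ge p_l^*$, the proof of Theorem~\ref{thm:main}(i) shows that on this closure the continuous map $(J_t)_{t\in\cT}$ determines $H_{\nu_l}$. By compactness, $H_{\nu_l}$ is a weakly continuous function of $(J_t)_{t\in\cT}$, and \eqref{eq:fit} gives consistency.

The risk bound is trivial for $p<p^*$. Let $p\ge p^*$, so that $\nu_1,\dots,\nu_1+N\in\cT$. For $\theta,\wt\theta\in\Theta_B$ put
$$\Delta=\max_{0\le r\le N}|J_{\nu_1+r}(\theta)-J_{\nu_1+r}(\wt\theta)|,\qquad\beta_\theta=\frac1{J_{\nu_1}(\theta)}\sum_{l:\nu_l=\nu_1}b_l\delta_{z_l},$$
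and note that $c\le J_{\nu_1}(\theta)\le C$. In the configuration \eqref{eq:xi} with $\nu=\nu_1$, replace $\xi_0$ by $J_{\nu_1}(\theta)(\beta_\theta-\beta_{\wt\theta})$. This changes $\xi_0$ by at most $\Delta$ in total variation, so by \eqref{eq:link} Lemma~\ref{lem:stab} applies with $\delta\le C\Delta$. Since $\|T(\beta_\theta-\beta_{\wt\theta})\|=\dW(\beta_\theta,\beta_{\wt\theta})$, we get $\dW(\beta_\theta,\beta_{\wt\theta})\le C\Delta^{1/N}$.

The measure $G_\theta$ is obtained from $\beta_\theta$ by reweighting with $(-z)^{-\nu_1}$, normalizing, and mapping $z$ to $\sqrt{-z}$. On $[-B^2,-B^{-2}]$ both functions are Lipschitz and the weight is bounded below. Kantorovich duality therefore gives
$$\dW(G_\theta,G_{\wt\theta})\le C\,\dW(\beta_\theta,\beta_{\wt\theta})\le C\Delta^{1/N}.$$
Take $\wt\theta=\widehat\theta_n$. Since $I_n(t)$ is nonincreasing in $t$, \eqref{eq:fit} gives $\EE_\theta\Delta\le CI_n^{-1/2}$. By Jensen's inequality, the risk is at most $CI_n^{-1/(2N)}\le C\varepsilon_n$.
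\end{proof}

\end{document}
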